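\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\Rp}{R_{\mathrm{p}}}
\newcommand{\Ms}{M_{\mathrm{s}}}
\newcommand{\Mc}{M_{\mathrm{c}}}
\newcommand{\gs}{g_{\mathrm{s}}}
\newcommand{\gc}{g_{\mathrm{c}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}

\title{A Second-Moment Proof of the Universally Attainable Exponents and
Equivocation Rate for Discrete Broadcast Channels with Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
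\begin{document}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Hayashi and Matsumoto proved that one sequence of codes attains the
K\"orner--Sgarro error exponents, an information exponent and an
equivocation rate over all memoryless broadcast channels with
confidential messages on given finite alphabets. We give a short proof
of their theorem, error exponents included, that quotes only the
elementary estimates on types. The secrecy part reduces to the variance
of a mean of independent random variables.
\end{abstract}

\section{Introduction}\label{sec1}
A sender who wants to hide a message rarely knows the eavesdropper's
channel, so it is desirable that one code be secure over many channels.
We study this requirement for the broadcast channel with confidential
messages (BCC) of Csisz\'ar and K\"orner \cite{ck78}, which extends
Wyner's wiretap channel \cite{wyner}. Here Alice sends a common message
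to Bob and Eve, together with a secret message that Bob should decode
and Eve should not learn. A code is called universal when its encoder
and decoders are designed without knowledge of the channel.

Without the secrecy requirement, the problem becomes the broadcast
channel with degraded message sets, whose universally attainable error
exponents were found by K\"orner and Sgarro \cite{ks}. Hayashi and
Matsumoto \cite[Theorem 11]{hm11} showed that, for finite alphabets,
these exponents can be attained together with two bounds on the
information leaked to Eve. One bound is exponential in the code length,
and the other is linear and gives the equivocation rate. Their proof
adds two-universal hashing to the random code of \cite{ks}, decomposes
Eve's channel into conditional types, and applies to each of them a
privacy amplification theorem of R\'enyi order $1+\rho$. The same
authors later obtained a larger information exponent, as well as
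universality with respect to the source
\cite[Sections XII--XIV]{hm16}, by combining a generalized channel
resolvability theorem with the codes of \cite{ks}.

Several other works treat the case without a common message.
Bastani Parizi et al.\ \cite{btm} and Yagli and Cuff \cite{yc} found
exact random coding exponents of resolvability for a fixed channel.
Matsuura et al.\ \cite{mhh} constructed universal private codes for
classical-quantum channels. They isolated a channel-independent $L^2$
property of the codebook, namely a spectral gap, and derived secrecy
from it by representation theory and complex interpolation.
Watanabe et al.\ \cite{wmt} gave a universal wiretap code assisted by
shared randomness.

The purpose of this paper is a simpler proof of the theorem of
\cite{hm11}. Suppose that Eve is told the joint type of the codeword and
the channel outputs. Her signal is then uniform on a set determined by
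the codeword. For such a channel the $\chi^2$ divergence is enough to
bound the leakage, and its average over the random code is a binomial
variance. This leads to the single inequality (\ref{eq:key}), from which
both the information exponent and the equivocation rate are read off.
We use no hash function and no privacy amplification or resolvability
theorem. We do not assume the theorem of \cite{ks} either, because the
selection of the code that gives secrecy also gives the error exponents.

Most ingredients are borrowed. Decomposing the channel into conditional
types, and choosing a code that is good for all of them, is the idea of
\cite{hm11,hm16}. The code is the superposition code of \cite{ks} with
Wyner's dummy message, and the analysis of its maximum mutual information
decoders is the usual one \cite{ks}, \cite[Chapter 10]{ckbook}.
Binomial moments of the number of codewords of a given joint type appear
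in \cite{btm,yc}. Bounding leakage by a second moment is the principle
behind \cite{bbcm}. Our contribution is the observation that the
$\chi^2$ divergences of the conditional types, treated exactly like error
probabilities, can replace the whole secrecy analysis.

Section \ref{sec2} fixes the notation and collects the facts on types.
Section \ref{sec3} states and proves the theorem, and compares the proof
with the earlier ones. Section \ref{sec4} gives concluding comments.

\section{Preliminary}\label{sec2}
\subsection{Broadcast channels with confidential messages}
All alphabets are finite, logarithms are natural, and
$[x]_+=\max\{x,0\}$. A broadcast channel
$W:\mathcal{X}\to\mathcal{Y}\times\mathcal{Z}$ is used $n$ times without
memory. Bob receives $Y^n$ and Eve receives $Z^n$.

\begin{definition}\label{def:code}
A code with secret message set $\mathcal{S}_n$ and common message set
$\mathcal{E}_n$ consists of a stochastic encoder
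$\mathcal{S}_n\times\mathcal{E}_n\to\mathcal{X}^n$, Bob's decoder
$\mathcal{Y}^n\to\mathcal{S}_n\times\mathcal{E}_n$ and Eve's decoder
$\mathcal{Z}^n\to\mathcal{E}_n$. We write $e_n^{\mathrm{s}}(W)$ and
$e_n^{\mathrm{c}}(W)$ for the error probabilities of Bob and Eve,
maximized over the message pairs. We write $e_n^{\mathrm{I}}(W)$ for the
maximum of $I(S_n;Z^n|E_n)$ over the distributions of the message pair
$(S_n,E_n)$.
\end{definition}

In \cite{hm11} the messages are independent and the leakage is
$I(S_n;Z^n)$. It is then at most
$I(S_n;Z^n,E_n)=I(S_n;Z^n|E_n)\le e_n^{\mathrm{I}}(W)$.

\subsection{Types}
Let $\mathcal{U}$ and $\mathcal{V}$ be auxiliary alphabets, and put
\[
K=(n+1)^{|\mathcal{U}||\mathcal{V}||\mathcal{Y}||\mathcal{Z}|}.
\]
In this subsection $A$, $B$, $C$ are disjoint groups of the coordinates
$U,V,Y,Z$, where $A$ may be empty. For a joint type $t$ of length $n$ and
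a sequence $\mathbf{a}$ of type $t_A$, the \emph{shell}
$\mathcal{T}_t^B(\mathbf{a})$ is the set of $\mathbf{b}$ such that
$(\mathbf{a},\mathbf{b})$ has type $t_{AB}$. A subscript on $H$ or $I$
indicates the distribution, and $\hat{I}$ is the mutual information of
the joint type of its arguments.

Let $Q_n$ be a type on $\mathcal{U}\times\mathcal{V}$. For a type $t$ on
$\mathcal{U}\times\mathcal{V}\times\mathcal{Y}\times\mathcal{Z}$ with
$t_{UV}=Q_n$, the \emph{shell channel} $t$ maps a pair $(\bu,\bv)$ of
type $Q_n$ to a uniformly random element $(Y^n,Z^n)$ of
$\mathcal{T}_t^{YZ}(\bu,\bv)$. We regard a channel
$\Wb:\mathcal{V}\to\mathcal{Y}\times\mathcal{Z}$ also as a channel from
$\mathcal{U}\times\mathcal{V}$. The next proposition is the only result
that we quote.

\begin{proposition}\label{prop:types}
\cite[Lemmas 2.2, 2.3, 2.5 and 2.6]{ckbook}

(a) Each group of coordinates has at most $K$ types.

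(b) The size of $\mathcal{T}_t^B(\mathbf{a})$ is the same for all
$\mathbf{a}$ of type $t_A$, and lies between $K^{-1}e^{nH_t(B|A)}$ and
$e^{nH_t(B|A)}$.

(c) Send a pair $(\bu,\bv)$ of type $Q_n$ through $\Wb^n$, and let $T$ be
the joint type of $(\bu,\bv,Y^n,Z^n)$. The distribution of $T$ depends
only on $Q_n$ and $\Wb$, and
\[
\Pr[T=t]\le e^{-nD(t\|Q_n\times\Wb)}.
\]
Given $T=t$, the output is that of the shell channel $t$.
\end{proposition}

We note two consequences. First, the output $Z^n$ of the shell channel
$t$ is uniform on $\mathcal{T}_t^Z(\bu,\bv)$, since by (b) every $\bz$ in
this set has the same number of completions $\by$. Second, if
$\mathbf{b}$ is uniform on a shell $\mathcal{T}_t^B(\mathbf{a})$ and
$\mathbf{c}$ is fixed, then
\begin{equation}
\Pr[\hat{I}(\mathbf{b};\mathbf{c}|\mathbf{a})\ge r]\le K^2e^{-nr}.
\label{eq:tail}
\end{equation}
Indeed, $(\mathbf{a},\mathbf{b},\mathbf{c})$ has at most $K$ possible
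types $t'$, and each has probability
$|\mathcal{T}_{t'}^B(\mathbf{a},\mathbf{c})|/|\mathcal{T}_{t'}^B(\mathbf{a})|
\le Ke^{-nI_{t'}(B;C|A)}$.

\subsection{Exponent functions}
Fix a distribution $Q$ on $\mathcal{U}\times\mathcal{V}$ and types $Q_n$
of length $n$ with $Q_n\to Q$. The two routine propositions below do not
involve codes. They convert averages over $T$ into single-letter
formulas.

\begin{definition}
For a continuous function $g\ge0$ of distributions on
$\mathcal{U}\times\mathcal{V}\times\mathcal{Y}\times\mathcal{Z}$, let
\[
F[g]=\min_{\Gamma}\bigl\{D(\Gamma\|\Wb|Q)+g(Q\times\Gamma)\bigr\},
\]
where $\Gamma$ runs over the channels
$\mathcal{U}\times\mathcal{V}\to\mathcal{Y}\times\mathcal{Z}$.
For $0<\rho<1$, with $\Wb_{\mathcal{Z}}$ the marginal channel to Eve, let
\begin{align*}
G_\rho(u,z)&=\sum_v Q(v|u)\Wb_{\mathcal{Z}}(z|v)^{1/(1-\rho)},\\
\phi(\rho)&=\log\sum_{u,z}Q(u)G_\rho(u,z)^{1-\rho}.
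\end{align*}
The value $\phi(1)$ is the limit as $\rho\uparrow1$.
\end{definition}

\begin{proposition}\label{prop:limit}
For such a function $g$, and $T$ as in Proposition \ref{prop:types}(c),
\begin{align}
\Ex\, e^{-ng(T)}&\le \exp\bigl(-n(F[g]-o(1))\bigr),\label{eq:ld}\\
\Ex\, g(T)&= g(Q\times\Wb)+o(1),\label{eq:lln}
\end{align}
where both $o(1)$ terms tend to zero uniformly in $\Wb$.
\end{proposition}
\begin{IEEEproof}
As $Q_n\to Q$ and $g$ is uniformly continuous, there are positive
$\eta_n\to0$ such that $Q_n\ge(1-\eta_n)Q$ entrywise and
$g(Q_n\times\Gamma)\ge g(Q\times\Gamma)-\eta_n$ for all $\Gamma$.
Once $\eta_n<1$, every type $t=Q_n\times\Gamma$ therefore satisfies
\[
D(t\|Q_n\times\Wb)+g(t)\ge(1-\eta_n)F[g]-\eta_n.
\]
The choice $\Gamma=\Wb$ shows $F[g]\le\max g$, so summing over the at
most $K$ types gives (\ref{eq:ld}). The mean of $T$ is $Q_n\times\Wb$
and each entry of $T$ has variance at most $1/n$. Chebyshev's inequality
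and the uniform continuity of $g$ give (\ref{eq:lln}).
\end{IEEEproof}

The next inequality is the easy half of the standard variational formula
for Gallager's function; compare \cite[Eq.\ (26)]{hm16}.

\begin{proposition}\label{prop:phi}
For $P=Q\times\Gamma$ and $0<\rho\le1$,
\[
D(\Gamma\|\Wb|Q)-\rho I_P(V;Z|U)\ge-\phi(\rho).
\]
\end{proposition}
\begin{IEEEproof}
We may assume that the divergence is finite and, by continuity, that
$\rho<1$. Define a distribution $\tilde{P}$ by
\begin{align*}
\tilde{P}(u,z)&=Q(u)G_\rho(u,z)^{1-\rho}e^{-\phi(\rho)},\\
\tilde{P}(v|u,z)&=Q(v|u)\Wb_{\mathcal{Z}}(z|v)^{1/(1-\rho)}/G_\rho(u,z).
\end{align*}
On expanding the logarithms, $G_\rho$ cancels and we obtain
\begin{align*}
0&\le D(P_{UZ}\|\tilde{P}_{UZ})
 +(1-\rho)D(P_{V|UZ}\|\tilde{P}_{V|UZ}|P_{UZ})\\
&=D(\Gamma_{\mathcal{Z}}\|\Wb_{\mathcal{Z}}|Q)-\rho I_P(V;Z|U)+\phi(\rho).
\end{align*}
Finally, $D(\Gamma_{\mathcal{Z}}\|\Wb_{\mathcal{Z}}|Q)\le D(\Gamma\|\Wb|Q)$.
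\end{IEEEproof}

\section{Universal coding by a second moment}\label{sec3}
\subsection{Universally attainable exponents and equivocation rate}
\begin{definition}\label{def:univ}
Fix rates $\Rs,\Rc>0$. A quadruple
$(F^{\mathrm{s}},F^{\mathrm{c}},F_+^{\mathrm{I}},F_-^{\mathrm{I}})$ of
functions of $W$ is \emph{universally attainable} if some sequence of
codes with $|\mathcal{S}_n|\ge e^{n\Rs}$ and
$|\mathcal{E}_n|\ge e^{n\Rc}$ has the following property. For every
$\delta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all
$W:\mathcal{X}\to\mathcal{Y}\times\mathcal{Z}$,
\begin{align}
e_n^{\mathrm{s}}(W)&\le\exp(-n(F^{\mathrm{s}}-\delta)),\label{eq:a1}\\
e_n^{\mathrm{c}}(W)&\le\exp(-n(F^{\mathrm{c}}-\delta)),\label{eq:a2}\\
e_n^{\mathrm{I}}(W)&\le\exp(-n(F_+^{\mathrm{I}}-\delta)),\label{eq:a3}\\
e_n^{\mathrm{I}}(W)&\le n([F_-^{\mathrm{I}}]_++\delta).\label{eq:a4}
\end{align}
\end{definition}

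This implies attainability in the sense of \cite[Definition 10]{hm11},
which asks only that the leakage be below the larger of the exponential
and the linear bound. For independent uniform messages, (\ref{eq:a4})
gives the equivocation rate
$H(S_n|Z^n)/n\ge\Rs-[F_-^{\mathrm{I}}]_+-\delta$.

The parameters of the code are a distribution $Q$ on
$\mathcal{U}\times\mathcal{V}$, a channel
$\Xi:\mathcal{V}\to\mathcal{X}$, and a private rate $\Rp\ge\Rs$. The last
inequality is implicit in \cite{hm11}, where the private messages are
mapped onto the secret ones. Put $\Wb=W\circ\Xi$, $R=\Rp-\Rs$, and
\begin{align*}
\gs(P)&=\min\bigl\{[I_P(V;Y|U)-\Rp]_+,\\
&\qquad\qquad [I_P(UV;Y)-\Rp-\Rc]_+\bigr\},\\
\gc(P)&=[I_P(U;Z)-\Rc]_+,\\
h(P)&=I_P(V;Z|U)-R.
\end{align*}
The quadruple of \cite{hm11} is
\begin{align}
F^{\mathrm{s}}&=F[\gs],\qquad F^{\mathrm{c}}=F[\gc],\label{eq:f1}\\
F_+^{\mathrm{I}}&=\sup_{0<\rho\le1}\{\rho R-\phi(\rho)\},\label{eq:f2}\\
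F_-^{\mathrm{I}}&=h(Q\times\Wb).\label{eq:f3}
\end{align}
The functions in (\ref{eq:f1}) are the exponents of \cite{ks} for $\Wb$,
as written out in \cite[Eqs.\ (28)--(30)]{hm16}. There the minimum is
over channels to $\mathcal{Y}$ alone or to $\mathcal{Z}$ alone, which
gives the same value by the chain rule for the divergence.

\begin{theorem}[Hayashi and Matsumoto {\cite[Theorem 11]{hm11}}]\label{thm}
For all finite alphabets, all $Q$ and $\Xi$, and all rates $\Rc>0$ and
$\Rp\ge\Rs>0$, the quadruple (\ref{eq:f1})--(\ref{eq:f3}) is universally
attainable.
\end{theorem}

\subsection{Proof of the theorem}
The channel $W$ does not appear until the last step.

\emph{Step 1: The random code.}
Let $\Mc=\lceil e^{n\Rc}\rceil$, $\Ms=\lceil e^{n\Rs}\rceil$ and
$L=\lceil e^{nR}\rceil$. Draw $\bu_i$, $1\le i\le2\Mc$, independently and
uniformly from the sequences of type $(Q_n)_U$. Given these, draw
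$\bv_{ijl}$, $1\le j\le2\Ms$, $1\le l\le L$, independently and uniformly
from $\mathcal{T}_{Q_n}^V(\bu_i)$.

To send the common message $i$ and the secret message $j$, Alice picks
$l$ uniformly and transmits the output of $\Xi^n$ on $\bv_{ijl}$. Bob
finds a triple $(i,j,l)$ maximizing $\hat{I}(\bu_i\bv_{ijl};\by)$ and
outputs its two messages. Eve outputs an $i$ maximizing
$\hat{I}(\bu_i;\bz)$. Ties are broken by any fixed rule.

\emph{Step 2: Three averages for a shell channel.}
Fix a message pair $(i,j)$ and a type $t$ with $t_{UV}=Q_n$. Feed
$(\bu_i,\bv_{ijl})$, with $l$ uniform, to the shell channel $t$. Let
$\alpha_{ijt}$ and $\beta_{ijt}$ be the resulting error probabilities of
Bob and Eve, and $p_{ijt}$ the distribution of $Z^n$. The latter is
supported in $\mathcal{T}_t^Z(\bu_i)$. Let $q_{it}$ be the uniform
distribution on this set, and put
\[
\chi_{ijt}=\sum_{\bz\in\mathcal{T}_t^Z(\bu_i)}
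q_{it}(\bz)\Bigl(\frac{p_{ijt}(\bz)}{q_{it}(\bz)}-1\Bigr)^2 .
\]
We claim that the averages over the codebook satisfy
\begin{align}
\Ex\,\chi_{ijt}&\le Ke^{nh(t)},\label{eq:chi}\\
\Ex\,\beta_{ijt}&\le 4K^2e^{-n\gc(t)},\label{eq:beta}\\
\Ex\,\alpha_{ijt}&\le 40K^2e^{-n\gs(t)}.\label{eq:alpha}
\end{align}

For (\ref{eq:chi}), condition on $\bu_i$ and let
$b=|\mathcal{T}_t^Z(\bu_i)|$. The $L$ shells
$\mathcal{T}_t^Z(\bu_i,\bv_{ijl})$ are independent random subsets of
$\mathcal{T}_t^Z(\bu_i)$ of a common size $a$. The permutations of the
$n$ positions that fix $\bu_i$ preserve the distribution of $\bv_{ijl}$
and act transitively on $\mathcal{T}_t^Z(\bu_i)$. Hence a shell contains
each point with the same probability, which must be $a/b$. Thus
\[
\frac{p_{ijt}(\bz)}{q_{it}(\bz)}
=\frac1L\sum_{l=1}^L\frac{b}{a}\,
\mathbf{1}\bigl[\bz\in\mathcal{T}_t^Z(\bu_i,\bv_{ijl})\bigr]
\]
is the mean of $L$ independent variables with expectation $1$ and second
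moment $b/a$. Its variance is at most $b/(aL)$, and
$b/a\le Ke^{nI_t(V;Z|U)}$ by Proposition \ref{prop:types}(b). This proves
(\ref{eq:chi}).

For the other two bounds, condition on $l$, on the pair
$(\bu_i,\bv_{ijl})$ and on the outputs $(\by,\bz)$. Every other
$\bv_{ij'l'}$ is still uniform on $\mathcal{T}_{Q_n}^V(\bu_i)$. For
$i'\ne i$, both $\bu_{i'}$ and $(\bu_{i'},\bv_{i'j'l'})$ are still
uniform on their type classes. So (\ref{eq:tail}) applies to each of
them.

Eve can err only if $\hat{I}(\bu_{i'};\bz)\ge I_t(U;Z)$ for one of the at
most $4e^{n\Rc}$ indices $i'\ne i$. The union bound and
$\beta_{ijt}\le1$ give (\ref{eq:beta}).

Bob can err only if
$\hat{I}(\bu_{i'}\bv_{i'j'l'};\by)\ge I_t(UV;Y)$ for another triple.
There are at most $32e^{n(\Rp+\Rc)}$ triples with $i'\ne i$. There are at
most $8e^{n\Rp}$ with $i'=i$, and for these the chain rule turns the
condition into $\hat{I}(\bv_{ij'l'};\by|\bu_i)\ge I_t(V;Y|U)$. The union
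bound and $\alpha_{ijt}\le1$ give (\ref{eq:alpha}).

\emph{Step 3: Selection of one code.}
Give the pair $(i,j)$ the cost
\[
J_{ij}=\sum_t\bigl(\alpha_{ijt}e^{n\gs(t)}+\beta_{ijt}e^{n\gc(t)}
+\chi_{ijt}e^{-nh(t)}\bigr).
\]
By Step 2, $\Ex J_{ij}\le45K^3$. Fix a codebook for which the average of
$J_{ij}$ over $(i,j)$ is at most $45K^3$. By Markov's inequality we can
keep $\Mc$ indices $i$ whose average over $j$ is at most $90K^3$, and for
each of them $\Ms$ indices $j$ with $J_{ij}\le\kappa:=180K^3$. All terms
of the cost are nonnegative, so every kept pair satisfies, for every $t$,
\begin{equation}
\alpha_{ijt}\le\kappa e^{-n\gs(t)},\ \
\beta_{ijt}\le\kappa e^{-n\gc(t)},\ \
\chi_{ijt}\le\kappa e^{nh(t)}.
\label{eq:good}
\end{equation}
Label the kept $i$ by $\mathcal{E}_n=\{1,\dots,\Mc\}$ and, for each such
$i$, label its kept $j$ by $\mathcal{S}_n=\{1,\dots,\Ms\}$. The second
labeling may depend on $i$, because Bob decodes both indices. The
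decoders still search the whole codebook, and output a fixed message when
they find a discarded one. This creates no new error.

\emph{Step 4: An arbitrary channel.}
Use this code over any $W$, and let $T$ be the joint type of the chosen
codeword pair and the outputs. By Proposition \ref{prop:types}(c), $T$ is
independent of the messages and of $l$, and given $T=t$ we are in the
situation of Step 2. Hence (\ref{eq:good}) yields
\[
e_n^{\mathrm{s}}(W)\le\kappa\,\Ex\,e^{-n\gs(T)},\qquad
e_n^{\mathrm{c}}(W)\le\kappa\,\Ex\,e^{-n\gc(T)}.
\]
As $\kappa$ is a polynomial in $n$, (\ref{eq:ld}) gives (\ref{eq:a1}) and
(\ref{eq:a2}).

For any distribution of the messages, the independence of $T$ gives
\begin{align*}
I(S_n;Z^n|E_n)&\le I(S_n;Z^n,T|E_n)=I(S_n;Z^n|E_n,T)\\
&\le\Ex\,D(p_{E_nS_nT}\|q_{E_nT}),
\end{align*}
where the last step holds because $q_{it}$ does not depend on $j$.
By Jensen's inequality,
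\[
D(p_{ijt}\|q_{it})\le\log\sum_{\bz}\frac{p_{ijt}(\bz)^2}{q_{it}(\bz)}
=\log(1+\chi_{ijt}).
\]
Together with (\ref{eq:good}), this proves
\begin{equation}
e_n^{\mathrm{I}}(W)\le\Ex\log\bigl(1+\kappa e^{nh(T)}\bigr).
\label{eq:key}
\end{equation}
Now $h\le\log|\mathcal{Z}|$, and for $x\le\log|\mathcal{Z}|$ we have
\begin{align}
\log(1+\kappa e^{nx})&\le n[x]_++\log(1+\kappa),\label{eq:e1}\\
\log(1+\kappa e^{nx})&\le(\kappa+n\log|\mathcal{Z}|)\,e^{-n[-x]_+}.
\label{eq:e2}
\end{align}
Here (\ref{eq:e2}) follows from $\log(1+y)\le y$, applied directly when
$x\le0$ and to (\ref{eq:e1}) when $x>0$.

Inserting (\ref{eq:e1}) into (\ref{eq:key}) and using (\ref{eq:lln}) with
$g=[h]_+$ gives (\ref{eq:a4}). Inserting (\ref{eq:e2}) and using
(\ref{eq:ld}) with $g=[-h]_+$ gives
\begin{equation}
e_n^{\mathrm{I}}(W)\le\exp\bigl(-n(F[[-h]_+]-o(1))\bigr).
\label{eq:better}
\end{equation}
Since $[-h(P)]_+\ge\rho(R-I_P(V;Z|U))$ for $0<\rho\le1$, Proposition
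\ref{prop:phi} shows $F[[-h]_+]\ge F_+^{\mathrm{I}}$, and (\ref{eq:a3})
follows. All the $o(1)$ terms are uniform in $W$, so one $n_0$ serves
every channel. \hfill\rule{1ex}{1ex}

\begin{remark}
A second moment suffices for two reasons. On a shell channel the
likelihood ratio of a codeword against $q_{it}$ takes the single nonzero
value $b/a$, so its R\'enyi divergences of orders one and two coincide.
Moreover, the quantity averaged in Step 3 is $\chi_{ijt}$ and not the
leakage, so the factor $\kappa$ falls inside the logarithm in
(\ref{eq:key}). Outside the logarithm it would destroy the linear bound.

For comparison, the proof in \cite{hm11} needs the privacy amplification
theorem of order $1+\rho$, an inequality between two Gallager-type
functions, and the concavity of $e^{\phi}$. It transfers $\phi$ from the
shell channels to the memoryless channel, and from constant composition
to i.i.d.\ inputs. It then treats the two leakage bounds by separate
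Markov inequalities, with $\rho$ depending on $n$, and joins them to a
probability estimate from inside the proof of \cite{ks}. Here
(\ref{eq:chi}) and the single cost $J_{ij}$ take the place of these
steps, and also of the resolvability theorem used in \cite{hm16}.
\end{remark}

\begin{remark}
The exponent in (\ref{eq:better}) is the improved one of
\cite[Eq.\ (24)]{hm16}, so the proof recovers that exponent as well. The
parameter $\rho$ and Proposition \ref{prop:phi} serve only to weaken it
to the form (\ref{eq:f2}). Our bounds also hold for every distribution of
the messages. We claim no novelty for this, as statements of that kind
appear in \cite[Section XIII]{hm16} and, for a fixed wiretap channel, in
\cite[Theorem 2]{btm}.
\end{remark}

\section{Conclusion}\label{sec4}
We have derived the universal coding theorem of \cite{hm11} for the BCC
from the elementary estimates on types, by one variance computation, two
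union bounds and one expurgation. The argument relies on the polynomial
number of types and is therefore limited to finite alphabets, as is the
original theorem. It concerns attainability only, and does not decide
whether the exponents are optimal.

\end{document}
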